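# SaPHyRa Revisited: A Likelihood Ratio Proof of the Error Guarantee for Betweenness Centrality

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algorithm SaPHyRa$_{bc}$ of Thai, Thai, Vu and Dinh ranks a set of target nodes by betweenness centrality. Their main theorem says that, with probability at least $1-\delta$, every estimate has error below $\epsilon$. Its analysis rests on the empirical Bernstein inequality and on the optimal sample bound for classes of finite Vapnik–Chervonenkis (VC) dimension.

We prove the theorem with neither tool. If the algorithm stops with a wrong estimate, then a certain likelihood ratio is large, whichever rule caused the stop. One integral shows this, and summing probabilities over binary words shows that it rarely happens. The argument gives explicit constants and allows the stopping test to be run after every sample.

## I. Introduction

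Betweenness centrality is too expensive to compute exactly in large networks, so it is usually estimated from random shortest paths. Thai et al. [1] do this for a chosen set $A$ of target nodes. Their algorithm SaPHyRa$_{bc}$ cuts paths into pieces inside bi-components, counts the 2-hop pieces through targets exactly, and samples the rest. Their main theorem [1, Theorem 24] bounds the error at all targets simultaneously. It builds on a guarantee for a general framework, SaPHyRa [1, Theorem 6].

Sampling ends when a variance test passes or when the number of samples reaches a cap. In [1] the two cases need different theories. The test is justified by the empirical Bernstein inequality [2] and a union bound over rounds. The cap is justified by bounding a VC dimension and invoking the optimal VC sample bound, whose standard proof needs symmetrization, packing and chaining. *Can one elementary argument justify both?*

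We show that it can. Each target produces a sequence of coin flips with an unknown bias $\mu$. If its estimate is off by at least $\theta$ when sampling ends, the observed flips are much more likely under one of the biases $\mu\pm\theta$ than under $\mu$. At the cap, this gives a failure bound proportional to $\mu$. The biases add up to at most the largest number of targets on a path, so these bounds can simply be summed.

The paper makes three contributions.

- We prove [1, Theorem 24] from three short lemmas, without quoting any concentration inequality or result of learning theory.
- We make the constant $c$ in the cap explicit. Every $c\ge2.2$ works. The value $c=0.5$ suggested in [1] can fail, but it is valid once $4$ is added to the dimension term.
- We also prove the general framework guarantee [1, Theorem 6], whose cap uses the exact VC dimension instead of the path bound used by SaPHyRa$_{bc}$. Only this variant needs the VC sample bound. The Appendix gives its classical proof, for which we claim no novelty.

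**Organization.** Section II fixes notation. Section III analyzes the sampling loop, Section IV applies it to betweenness centrality, and Section V concludes.

**Related work.** Riondato and Kornaropoulos [3] introduced VC bounds for betweenness. KADABRA [4] combines a VC cap with per-node error budgets and a martingale analysis of early stopping. The closest work is SILVAN, by Pellegrina and Vandin [5], and the idea of bounding the sample size through the sum of the centralities is taken from there. Their bound combines concentration inequalities with an optimization argument, and their stopping rule is analyzed separately. Cohen and Kontorovich [6] give related dimension-free bounds for Bernoulli means.

Lemma 1 is Ville's inequality [7] for Wald's likelihood ratio [8]; see [9] for its modern use in mean estimation. For a fixed sample size, sharper forms of the last two bounds in Lemma 2 are due to Hoeffding [10] and Kearns and Saul [11]. The decomposition in Section IV is that of [1], which builds on [12]. Our contribution is to derive both stopping cases from a single likelihood ratio. The proofs of [1] are deferred to a full version that we have not seen, so our comparisons refer to the lemmas stated in [1].

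## II. Preliminaries

### A. Betweenness centrality

Let $G=(V,E)$ be a connected, undirected, unweighted graph with $n\ge2$ nodes, and let $A\subseteq V$ be a nonempty set of targets. Write $P_{st}$ for the set of shortest paths from $s$ to $t$, and $\sigma_{st}=|P_{st}|$. Put $g(v,p)=1$ if $v$ is an inner node of the path $p$, and $g(v,p)=0$ otherwise.

Choose a uniform ordered pair $(s_0,t_0)$ of distinct nodes, and then a uniform path $\pi\in P_{s_0t_0}$. The betweenness centrality of $v$ is
$$bc(v)=\Pr[g(v,\pi)=1].$$

### B. Hypothesis ranking

Let $\mathcal D$ be a distribution on a discrete space $\mathcal X$. Let $f$ be a binary labeling of $\mathcal X$, and let $\mathcal H=\{h_1,\dots,h_k\}$ be a class of binary hypotheses. As in [1], we use the 0–1 loss $z_i(x)=\mathbf 1[h_i(x)\ne f(x)]$. The risk of $h_i$ is $\mathcal R(h_i)=\mathbb E_{\mathcal D}\,z_i$.

Random numbers $\ell_1,\dots,\ell_k$ form an *$(\epsilon,\delta)$-estimation* of the risks if
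$$\Pr\big[\,|\ell_i-\mathcal R(h_i)|<\epsilon\text{ for all }i\,\big]\ge1-\delta .$$
Throughout, $\epsilon>0$ and $0<\delta<1$. The dimension $VC(\mathcal H)$ is the largest size of a set on which $\mathcal H$ realizes every binary pattern.

## III. SaPHyRa: One Argument for Both Stopping Rules

### A. Sample space partitioning framework

The space is split into an exact subspace $\hat{\mathcal X}$ and an approximate subspace $\tilde{\mathcal X}$. A procedure Exact supplies
$$\lambda=\mathcal D(\tilde{\mathcal X}),\qquad \hat\ell_i=\sum_{x\in\hat{\mathcal X}}\mathcal D(x)z_i(x).$$
We assume $\lambda>0$, since otherwise the risks are already known. A procedure Gen returns independent samples from $\mathcal D$ conditioned on $\tilde{\mathcal X}$. If $\mu_i$ is the mean of $z_i$ on such a sample, then
$$\mathcal R(h_i)=\hat\ell_i+\lambda\mu_i. \tag{1}$$

**Algorithm 1 (SaPHyRa [1]).**

1. Set $\theta=\epsilon/\lambda$. Choose $\delta_i>0$ with $\sum_i2\delta_i\le\delta$, independently of the samples drawn below.
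2. Draw samples with Gen. After $N$ samples, let $m_i$ be the average of $z_i$. Its sample variance is $S_i=\frac{N}{N-1}m_i(1-m_i)$.
3. At prescribed checkpoints $N\ge2$, stop if
$$\sqrt{\frac{2S_i\ln(2/\delta_i)}{N}}+\frac{7\ln(2/\delta_i)}{3N}\le\theta\quad\text{for all }i. \tag{2}$$
In any case, stop at $N=N_{\max}$.
4. Return $\ell_i=\hat\ell_i+\lambda m_i$.

In [1], the checkpoints double and the $\delta_i$ come from an independent pilot sample. There $\sum_i2\delta_i$ equals $\delta$ divided by the number of rounds, so this is a special case of the above. The cap is
$$N_{\max}=\Big\lceil \frac{c}{\theta^2}\Big(d+\ln\frac1\delta\Big)\Big\rceil , \tag{3}$$
where $c$ is an absolute constant and the integer $d\ge1$ is a dimension term.

### B. Risk estimation in the approximate subspace

For a binary word $\omega$ of length $N$ and mean $m$, let
$$L_u(\omega)=u^{Nm}(1-u)^{N(1-m)}$$
be its probability under independent flips of bias $u$, with $0^0=1$.

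**Lemma 1.** *Let $\mu,\nu\in[0,1]$ and $\beta>0$. In a sequence of independent flips of bias $\mu$, the probability that some prefix $\omega$ satisfies $L_\mu(\omega)\le\beta L_\nu(\omega)$ is at most $\beta$.*

*Proof.* Consider the words that satisfy the inequality and have no proper prefix that does. A sequence begins with at most one of them. Hence their $L_\nu$-values sum to at most $1$, and their $L_\mu$-values sum to at most $\beta$. ∎

**Lemma 2.** *Let $\omega$ have length $N$ and mean $m$. Let $0<\mu<1$, and let $\nu$ lie in the closed interval between $\mu$ and $m$, with $|\nu-\mu|=\theta>0$. Then*
$$J:=\frac1{N\theta^2}\ln\frac{L_\nu(\omega)}{L_\mu(\omega)}\ \ge\ \max\Big\{\frac1{2(m(1-m)+\theta)},\ \ 2,\ \ \ln\frac1\mu-1\Big\}.$$

*Proof.* The derivative of $\ln L_u(\omega)$ in $u$ is $N(m-u)/(u(1-u))$. Integrating along $u=\mu+\tau(\nu-\mu)$ gives
$$J=\frac1\theta\int_0^1\frac{|m-u|}{u(1-u)}\,d\tau,\qquad\text{where } |m-u|\ge(1-\tau)\theta .$$
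This also holds for $\nu\in\{0,1\}$, since then $m=\nu$ and $L_\nu(\omega)=1$. We bound the denominator in three ways.

First, $u(1-u)\le m(1-m)+|m-u|$. The function $y\mapsto y/(m(1-m)+y)$ is nondecreasing for $y>0$. So the integrand is at least $(1-\tau)\theta/(m(1-m)+\theta)$, which gives the first bound.

Second, $u(1-u)\le\frac14$ gives $J\ge\int_0^14(1-\tau)\,d\tau=2$.

Third, $u(1-u)\le u\le\mu+\tau$ gives
$$J\ge\int_0^1\frac{1-\tau}{\mu+\tau}\,d\tau=(1+\mu)\ln\Big(1+\frac1\mu\Big)-1\ge\ln\frac1\mu-1 .\qquad∎$$

### C. Correctness

**Theorem 3.** *Suppose that $B\ge1$, that $\sum_i\mu_i\le B$, and that*
$$N_{\max}\,\theta^2\ge\tfrac12\ln(81B/\delta). \tag{4}$$
*Then Algorithm 1 returns an $(\epsilon,\delta)$-estimation of the risks.*

*Proof.* Condition on the $\delta_i$. By (1), the estimate $\ell_i$ fails exactly when $|m_i-\mu_i|\ge\theta$ at the stop. This has probability zero if $\mu_i\in\{0,1\}$, so let $0<\mu_i<1$.

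Suppose that $\ell_i$ fails, and let $\omega$ be the word of observed values of $z_i$. Lemma 2 applies with one of the two fixed values $\nu=\mu_i\pm\theta$. We claim that
$$\frac{L_\mu(\omega)}{L_\nu(\omega)}=e^{-N\theta^2J}\le\beta_i:=\frac{\delta_i}2+\frac{\delta\mu_i}{4B},\qquad\text{where }\mu=\mu_i .$$

*Stop by the test.* Put $b=\ln(2/\delta_i)$. By (2),
$$\sqrt{2m_i(1-m_i)b/N}\le\theta-2b/N .$$
Squaring gives $2m_i(1-m_i)b/N\le\theta(\theta-2b/N)$, that is, $N\theta^2\ge2b\,(m_i(1-m_i)+\theta)$. The first bound of Lemma 2 now gives $N\theta^2J\ge b$. So the ratio is at most $\delta_i/2$.

*Stop at the cap.* By (4), $N\theta^2\ge1$. The other two bounds of Lemma 2 give
$$N\theta^2J=(N\theta^2-1)J+J\ge2N\theta^2-3+\ln(1/\mu_i).$$
By (4) and $4e^3<81$, the ratio is at most $e^3\mu_i\delta/(81B)\le\delta\mu_i/(4B)$.

This proves the claim. Apply Lemma 1 to each $i$ and to each $\nu=\mu_i\pm\theta$ in $[0,1]$. The probability that any estimate fails is at most
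$$\sum_i2\beta_i=\sum_i\delta_i+\frac{\delta}{2B}\sum_i\mu_i\le\delta .\qquad∎$$

The checkpoints play no role in the proof. The test may therefore be run after every sample, without dividing $\delta$ among rounds.

## IV. SaPHyRa$_{bc}$: The Guarantee for Betweenness Centrality

### A. Sample space

A *bi-component* is a maximal connected subgraph that has no cutpoint of its own. The bi-components partition the edges of $G$.

Delete the edges of a bi-component $C$. Every remaining component contains a node of $C$, because $G$ is connected. None contains two: otherwise some path outside $C$ would join two nodes of $C$, and adding it to $C$ would contradict maximality. For $s\in C$, the component containing $s$ is its *out reach set* $R_C(s)$. Write $r_C(s)=|R_C(s)|$, so that $\sum_{s\in C}r_C(s)=n$.

Let $\mathcal X$ consist of all paths $p\in P_{st}$, where $s\ne t$ lie in a common bi-component $C$ that meets $A$. Define
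$$w(p)=\frac{r_C(s)\,r_C(t)}{n(n-1)\,\sigma_{st}},\qquad Z=\sum_{p\in\mathcal X}w(p),\qquad \mathcal D=w/Z .$$
This is the personalized distribution of [1], where $Z$ is written $\gamma\eta$. Take $f=0$ and $h_v=g(v,\cdot)$ for $v\in A$. The cutpoint correction is
$$bc_a(v)=\frac1{n(n-1)}\sum_{C\ni v}(n-r_C(v))(r_C(v)-1).$$

**Lemma 4.** *For every $v\in A$, we have $bc(v)=bc_a(v)+Z\,\mathcal R(h_v)$.*

*Proof.* Fix a bi-component $C\ni v$, and suppose that $s_0\in R_C(s)$ and $t_0\in R_C(t)$. A path can enter or leave an out reach set only through its node in $C$. So if $s=t$, a simple path from $s_0$ to $t_0$ uses no edge of $C$.

If $s\ne t$, such a path runs from $s_0$ to $s$ inside $R_C(s)$, then to $t$ inside $C$, then to $t_0$ inside $R_C(t)$. Call the middle part its *$C$-piece*. The three parts can be chosen independently, and the path is shortest exactly when each part is. Thus all paths of $P_{st}$ lie in $C$, and given $s_0,t_0$, the $C$-piece of $\pi$ is uniform on $P_{st}$. It follows that each $p\in P_{st}$ is the $C$-piece of $\pi$ with probability $w(p)$.

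The event that $v$ is an inner node of $\pi$, entered by an edge of $C$, splits into two cases.

- The node $v$ is inner in the $C$-piece. This has probability $\sum_{p\text{ in }C}w(p)g(v,p)$.
- The $C$-piece ends at $v$, and $t_0\ne v$. This means $s_0\notin R_C(v)$ and $t_0\in R_C(v)\setminus\{v\}$, which holds for $(n-r_C(v))(r_C(v)-1)$ pairs.

Summing over $C\ni v$ proves the lemma. ∎

### B. The SaPHyRa$_{bc}$ algorithm

**Exact subspace.** The set $\hat{\mathcal X}$ consists of the 2-hop paths $(s,v,t)\in\mathcal X$ with $v\in A$. Here $s,t$ are distinct nonadjacent neighbors of $v$ in one bi-component, and $\sigma_{st}$ is their number of common neighbors. The procedure Exact$_{bc}$ counts these neighbors and sums $w(s,v,t)/Z$, which is $\hat\ell_v$ by definition. Each such path has one inner node, so $\lambda=1-\sum_v\hat\ell_v$. Single edges lie in $\tilde{\mathcal X}=\mathcal X\setminus\hat{\mathcal X}$, so $\lambda>0$.

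**Generating samples.** Put $Q_C=\sum_{s\in C}r_C(s)(n-r_C(s))$. The procedure Gen$_{bc}$ picks a bi-component $C$ meeting $A$, then $s\in C$, then $t\in C\setminus\{s\}$, then $p\in P_{st}$. The four probabilities are the factors in
$$\frac{Q_C}{n(n-1)Z}\cdot\frac{r_C(s)(n-r_C(s))}{Q_C}\cdot\frac{r_C(t)}{n-r_C(s)}\cdot\frac1{\sigma_{st}}=\mathcal D(p).$$
It repeats until $p\notin\hat{\mathcal X}$, so its output has the conditional law that Algorithm 1 requires.

**The cap.** Let the integer $B\ge1$ bound the number of inner targets on any path of $\tilde{\mathcal X}$. As in [1, Corollary 22 and Lemma 25], the cap is (3) with
$$d=\lfloor\log_2B\rfloor+1 .$$
Any valid $B$ may be used, including the diameter bounds of [1]. Indeed, a shortest path in $C$ has at most $\operatorname{diam}(C)-1$ inner nodes and at most $|A\cap C|$ targets. It also has at most $\operatorname{diam}(A\cap C)+1$ targets, since the part between its first and last target is shortest.

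**Output.** Run Algorithm 1 with accuracy $\epsilon/Z$, and return $\widetilde{bc}(v)=bc_a(v)+Z\ell_v$.

### C. Correctness and complexity

**Theorem 5** ([1, Theorem 24]). *For every $c\ge2.2$, the output of SaPHyRa$_{bc}$ satisfies*
$$\Pr\big[\,|\widetilde{bc}(v)-bc(v)|<\epsilon\text{ for all }v\in A\,\big]\ge1-\delta .$$
*The same holds for $c=0.5$ if $d$ is replaced by $d+4$.*

*Proof.* The sum $\sum_v\mu_v$ is the expected number of inner targets on a sampled path, so it is at most $B$. Also $B\le2^d-1$. For every $d\ge1$, the number $81(2^d-1)$ is at most both $81^d<e^{4.4d}$ and $e^{d+4}$. Hence either choice of cap satisfies (4).

By Theorem 3, with probability at least $1-\delta$ we have $|\ell_v-\mathcal R(h_v)|<\epsilon/Z$ for all $v\in A$. By Lemma 4, $\widetilde{bc}(v)-bc(v)=Z(\ell_v-\mathcal R(h_v))$. ∎

Apart from the pilot sample, the algorithm uses at most $\lceil c(\lambda Z/\epsilon)^2(d+\ln(1/\delta))\rceil$ samples, as in [1]. Connectivity is assumed implicitly in [1]. To drop it, replace $n$ in each factor $n-r_C(\cdot)$ by the size of the component containing $C$.

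**The constant.** The VC theorem quoted in [1] has an unspecified absolute constant, which [1] puts at about $0.5$. The guarantee is false with exactly that value.

Take the incidence graph of the projective plane over $\mathbb F_q$, with the points as targets, and let $q\to\infty$. There is one bi-component, so $Z=1$. The exact subspace consists of the paths between two lines, so $\lambda\to3/4$. Paths of length three have total weight tending to $1/2$, and each has exactly one inner target. Thus $B=d=VC(\mathcal H)=1$, and $\mu_v\to0$ by symmetry.

For $c=0.5$, $\epsilon=0.9\lambda$ and $\delta=0.6$, the cap is one sample. With probability tending to $2/3>\delta$, this sample has an inner target $v$. The error at $v$ is then $\lambda(1-\mu_v)\ge\epsilon$.

**Misprints.** Our description corrects four slips in [1].

- The sampling loop must draw its last batch on reaching the cap.
- The closed form for $bc_a$ needs the sum over bi-components.
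- The probability of picking $C$ needs the factor $1/(n(n-1))$.
- The accuracy passed to the framework is printed as $\epsilon\gamma\eta$. It should be $\epsilon/(\gamma\eta)$, because the output is multiplied by $\gamma\eta$.

## V. Conclusion

The error guarantee of SaPHyRa$_{bc}$ follows from one likelihood ratio and three bounds on the variance $u(1-u)$. The first bound justifies the adaptive test, and the other two justify the cap. The sampling argument uses only one fact about the graph: a sampled path has at most $B$ inner targets on average. It therefore applies to any centrality estimated from binary samples with that property.

## Appendix: A Cap Set by the Exact VC Dimension

Nothing above depends on this appendix. We use two standard facts.

- *Sauer–Shelah lemma* [13]. A family of binary vectors of VC dimension at most $d$ has at most $\sum_{j\le d}\binom{r}{j}$ restrictions to any $r$ coordinates.
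- *Hoeffding's inequality* [10]. If the $\xi_j$ are independent uniform signs and $\sum_j a_j^2\le b$, then $\Pr[|\sum_j a_j\xi_j|\ge t]\le2e^{-t^2/(2b)}$ for $t>0$.

The treatment of the cap is the symmetrization of Vapnik and Chervonenkis [14], followed by Dudley's packing and chaining [15]. See [16] for another exposition. The constant is not optimized.

**Theorem 6** ([1, Theorem 6]). *If the cap (3) uses $d\ge\max\{1,VC(\mathcal H)\}$ and $c\ge5120$, then Algorithm 1 returns an $(\epsilon,\delta)$-estimation. By Lemma 4, the conclusion of Theorem 5 holds for this cap too.*

*Proof.* Lemma 1 and the first case in the proof of Theorem 3 bound the probability of a wrong stop by the test by $\sum_i\delta_i\le\delta/2$. It remains to show, for the fixed size $N=N_{\max}$, that
$$\rho:=\Pr[\exists i:|m_i-\mu_i|\ge\theta]\le\delta/2 .$$

*Symmetrization.* Draw $N$ more samples, with averages $m_i'$. For each $i$, Chebyshev's inequality gives $\Pr[|m_i'-\mu_i|\ge\theta/2]\le1/(N\theta^2)\le1/2$. Hence $\rho\le2\Pr[\exists i:|m_i-m_i'|\ge\theta/2]$.

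Swapping samples $j$ and $N+j$ at random, independently for each $j$, preserves their joint law. Fix the $2N$ samples, and let $T\subseteq\{0,1\}^{2N}$ be the set of loss vectors. It has VC dimension at most $d$, since the labels $f$ only flip fixed coordinates. Put $Y(u)=\sum_{j\le N}\xi_j(u_j-u_{N+j})$. It suffices to prove
$$\Pr\big[\exists u\in T:|Y(u)|\ge N\theta/2\big]\le\delta/4. \tag{5}$$

*Packing.* Suppose that $M$ vectors of $T$ have pairwise Hamming distances above $2N\alpha$, where $0<\alpha\le1$. Keep each coordinate independently with probability $q=\min\{1,\ln(2M)/(2N\alpha)\}$. Two given vectors agree on the kept coordinates with probability at most $1/(2M)$. So each is distinguished from all the others with probability at least $1/2$. Taking expectations in the Sauer–Shelah lemma,
$$\frac M2\le\sum_{j\le d}\frac{(2Nq)^j}{j!}\le\Big(\frac2\alpha\Big)^de^{Nq\alpha}\le\Big(\frac2\alpha\Big)^d\sqrt{2M}.$$
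Thus $M\le8(2/\alpha)^{2d}$.

*Chaining.* Let $T_0=\{0\}$. For $l\ge1$, let $T_l\subseteq T$ be maximal with pairwise distances above $2N4^{-l}$. Then $|T_l|\le e^{7ld}$, and $T_l=T$ for large $l$. Link each $u\in T_l$ to some $u'\in T_{l-1}$ within distance $2N4^{1-l}$. The squared coefficients of $Y(u)-Y(u')$ sum to at most $16N4^{-l}$.

The numbers $t_l=l2^{-l}N\theta/4$ sum to $N\theta/2$. So the event in (5) forces $|Y(u)-Y(u')|\ge t_l$ for some link at some level $l$. By Hoeffding's inequality, its probability is at most
$$\sum_{l\ge1}2e^{7ld-l^2N\theta^2/512}\le2\delta\sum_{l\ge1}e^{-3l}<\frac\delta4 .\qquad∎$$
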